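# Robust Q-Learning with Linear Features: Dimension-Free Error under Reward and State Corruption via Contrastive Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning with $d$ linear features when rewards and next states are subject to Huber contamination and the linear model is only approximately correct. Known efficient algorithms multiply both kinds of error by at least $\sqrt d$. We show how to remove this factor. Our algorithm, CF-Lin-Q, directs its exploration by a spectral comparison of real and shuffled transitions. Let $A$ be the number of actions, $H$ the horizon, $\sigma$ the reward scale, and $\xi$ the combined level of corruption and misspecification. For every integer $q\ge1$, the algorithm runs in time $\mathrm{poly}(A,H)\,(d/\xi)^{O(q)}$ and returns a policy within $O((dA/\xi)^{6/q}\sigma H^2\xi)$ of optimal. In polynomial time, this replaces $\sqrt d$ by an arbitrarily small power. In quasi-polynomial time, the error is independent of $d$ and $A$, and its dependence on the corruption probabilities matches the tabular lower bounds. No coverage assumption is needed.

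## I. Introduction

A learning agent relies on its feedback and on the class in which it represents value functions. In tabular reinforcement learning (RL), small errors in the feedback have small consequences. With function approximation, an error made in one part of the state space is extrapolated to the others. For $d$ general linear features, this costs a factor of $\sqrt d$ or more in every efficient algorithm that we know of. With $10^4$ features, such guarantees say nothing once one percent of the transitions are corrupted.

**The Setting.** Maity and Mitra [1] analyze tabular $Q$-learning when an adversary replaces each reward with probability $\varepsilon_{\mathcal R}$ and each next state with probability $\varepsilon_{\mathcal Y}$. For reward scale $\sigma$ and effective horizon $H$, their bias is of order
$$\sigma H\sqrt{\varepsilon_{\mathcal R}}+\sigma H^2\varepsilon_{\mathcal Y}.\tag{1}$$
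It does not depend on the number of states or on how rarely they are visited. They assume a behavior policy that visits every state-action pair, and they leave function approximation open. We consider approximately linear models, and we require the learner to explore on its own. *Can an efficient learner attain (1) with no factor of $d$?*

**Related Work.** In a linear Markov decision process (MDP) with misspecification $\zeta$, optimistic least-squares value iteration loses $\tilde O(dH^2\zeta)$ per episode [3]. Later work lowers $d$ to $\sqrt d$ [4], [5]. The factor $\sqrt d$ is necessary in the settings of [6], [7]. However, those lower bounds use either exponentially many actions, or a weaker notion of approximation that constrains only certain value functions or individual transition probabilities. Guarantees against an adversary that also chooses *when* to corrupt carry dimension factors as well [13]–[15].

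The closest work is by Amortila, Cao and Krishnamurthy [8]. They show that misspecification need not be amplified in online RL when the MDP has bounded coverability. Their algorithm performs a globally optimistic search over value functions, subject to nonconvex min-max constraints, and they leave the computational question open. Efficient results are known in special cases. For contextual bandits, where no planning is needed to reach a state, the factor can be made $\sqrt A$ [9], [10]. It can also be avoided for state aggregation [11] and for certain regression designs [12].

• **Algorithmic Contribution.** Sections III and IV develop CF-Lin-Q, a batched form of optimistic $Q$-learning. Its main component is a filter that flags a small set of state-action pairs as worth exploring. The filter certifies that a policy avoiding these pairs is unlikely to reach a large regression error, although the locations of those errors remain unknown.

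• **Theoretical Contribution.** Theorem 2 in Section V shows that CF-Lin-Q attains (1), plus $O(\sigma H^2\zeta)$, in quasi-polynomial time. In polynomial time it comes within an arbitrarily small polynomial factor of this bound. To our knowledge, these are the first polynomial or quasi-polynomial time guarantees that improve on $\sqrt d$ for misspecified linear MDPs, even with two actions and no adversary.

## II. Background and Problem Formulation

We consider an episodic MDP with a finite state set $\mathcal S$, whose size never enters our bounds. It has $A$ actions, horizon $H$ and a fixed initial state $s_1$. Write $z=(s,a)$. At step $h$, the pair $z$ produces a next state with law $P_h(\cdot\mid z)$, and a reward with mean $R_h(z)$ and second moment at most $\sigma^2$. Rewards may therefore be heavy-tailed.

We write $P_hg(z)=\sum_sP_h(s\mid z)g(s)$. A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$ and return $J(\pi)=V_1^\pi(s_1)$. Their optimal counterparts are $V_h^*,Q_h^*,J^*$.

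The learner knows a feature map $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. Call a function $f$ *$\zeta$-linear* if $\max_z|f(z)-\langle u,\phi(z)\rangle|\le\zeta$ for some $u$ with $\|u\|\le\sqrt d$.

**Assumption 1.** For every $h$, the function $R_h/\sigma$ is $\zeta$-linear, and so is $P_hg$ for every $g:\mathcal S\to[-1,1]$.

This includes the approximately linear MDPs of [3], with the usual normalization.

**Adversarially Corrupted Observation Model.** We use Huber contamination [16], as in [1]. After each action, two coins are tossed, with head probabilities $\varepsilon_{\mathcal R}$ and $\varepsilon_{\mathcal Y}$. They are independent of the past and of the clean outcome, but may depend on each other. If the first lands heads, the adversary replaces the reward by any real number. If the second does, it replaces the next state by any state. Its choices may depend on the whole history and on the clean outcome.

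The episode continues from the replaced state. Thus, as in [1], the learner always knows its current pair. Performance is measured in the clean MDP.

**Problem 1.** *Using only corrupted episodes, efficiently find a policy $\hat\pi$ for which $J^*-J(\hat\pi)$ has a bound that does not grow with $d$.*

**Challenges and Research Gaps.** Let $\xi$ denote the size of the perturbations. Least squares has root-mean-square error $O(\xi)$ on its training data. If those data mix $d$ different policies, the error under one of them can be of order $\xi\sqrt d$.

A better estimator does not by itself solve the problem, because the usual form of optimism needs confidence intervals that are valid at every pair. Suppose $N$ features are spread over the sphere. A linear function can be $O(\xi)$ on all of them and of order $\xi\sqrt{d/\log N}$ at a typical new point. Such intervals are therefore wide almost everywhere. Bounding $2q$-th moments and exploring in the space of $\phi^{\otimes q}$ does not help either: covering $d^q$ directions gives back $(d^q)^{1/2q}=\sqrt d$. We will use the transitions, as well as the features, to decide where to explore.

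**Normalization.** The learner is given $\sigma$ and a number $\xi\in(0,1/2]$ with
$$\xi\ge\zeta+\varepsilon_{\mathcal Y}+\sqrt{\varepsilon_{\mathcal R}}/H.\tag{2}$$
Except in Section V, we divide all rewards by $\sigma H$, so that all value functions lie in $[-1,1]$.

Let $\bar r$ be the observed reward clipped to magnitude $1/(\xi H^2)$. Clipping changes the clean mean by at most $H^{-2}\cdot\xi H^2=\xi$. Contamination changes it by at most $2\varepsilon_{\mathcal R}/(\xi H^2)\le2\xi$. Hence, given the history up to the current pair $z$, the reward $\bar r$ and the law $\tilde P$ of the observed next state satisfy
$$|\mathbb E\bar r-R_h(z)|\le3\xi,\qquad \mathrm{TV}\big(\tilde P,P_h(\cdot\mid z)\big)\le\varepsilon_{\mathcal Y}.\tag{3}$$
This is the only property of the adversary that we use.

For $g,V:\mathcal S\to[-1,1]$, Assumption 1 lets us fix vectors $u_h^\star[g]$ and $\theta_h^\star[V]$, of norms at most $\sqrt d$ and $2\sqrt d$, such that at every pair
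$$|P_hg-\langle u_h^\star[g],\phi\rangle|\le\zeta,\qquad |R_h+P_hV-\langle\theta_h^\star[V],\phi\rangle|\le2\zeta.\tag{4}$$

## III. Robust Estimation under Huber Corruption

This section describes two subroutines. Fix an integer $q\ge1$ and a failure probability $\delta$, and set
$$W=4\sqrt d,\qquad \Lambda=(W/\xi)^{2q},\qquad \tau=\frac{\xi}{5\Lambda^2},$$
$$K=\Big\lceil\frac{4Ad}{\xi^2}\Big\rceil,\qquad \kappa=\Big(\frac{6dK}{\xi^3}\Big)^2,\qquad \iota=\frac\tau\kappa .$$
Here $K$ is the number of epochs, $\kappa$ is a density-ratio threshold, and $\tau,\iota$ are tolerances. It is important that $K$ and $\kappa$ do not depend on $q$. For a large universal constant $C$, the batch size is
$$n=\Big\lceil\frac{C}{\xi^2\iota^2}\Big(\frac{d^{2q}}{\tau}\log\frac1\iota+\log\frac{KH}\delta\Big)\Big\rceil.$$

Let $X(z)=\phi(z)^{\otimes q}(\phi(z)^{\otimes q})^\top$. A *weight* is a function $w(z)\in[0,1]$ that is a product of at most $1/\tau$ factors of the form $1-b^\top X(z)b$, with $\|b\|\le1$. We think of $1-w(z)$ as the degree to which $z$ is flagged. For a weight $w$ and a vector $\theta$ with $\|\theta\|\le2\sqrt d$, define
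$$Q_{w,\theta}=w\cdot\mathrm{clip}_{[-1,1]}\langle\theta,\phi\rangle+(1-w),\qquad V_{w,\theta}(s)=\max_aQ_{w,\theta}(s,a),\tag{5}$$
$$G_w(s)=\frac1A\sum_aw(s,a)X(s,a).$$
The matrices $X(z)$ and $G_w(s)$ are positive semidefinite with trace at most one.

Both subroutines receive the step-$h$ transitions $(z_t,\bar r_t,s_t')$ of the first $N$ episodes. We write $\widehat{\mathbb E}$ for the average over these episodes. We write $\widehat{\mathbb E}^\times$ for the average over all $N^2$ *shuffled* transitions $(z_t,s'_{t'})$.

**Regression.** Given $V$, the routine $\mathrm{FIT}_h(V)$ minimizes the Euclidean norm
$$\Big\|\widehat{\mathbb E}\Big[\big(\bar r_t+V(s_t')-\langle\theta,\phi(z_t)\rangle-\beta_t\big)\,\phi(z_t)^{\otimes(2q-1)}\Big]\Big\|\tag{6}$$
over $\|\theta\|\le2\sqrt d$ and $\beta\in[-5\xi,5\xi]^N$, to additive accuracy $\tau$. It returns $\theta$. This is a convex program, in which high powers of linear functions play the role of the disagreement indicators of [8].

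**Filtering.** The second routine maintains the weight $w(z)$ and an auxiliary function $\omega(z,s')\in[0,1]$. It lowers $\omega$ on transitions that occur far more often in real data than in shuffled data. It lowers $w$ on pairs that produce such transitions more often than corruption and misspecification can explain.

---

**Algorithm 1: $\mathrm{FILTER}_h(G)$**

Start with $w\equiv1$ and $\omega\equiv1$, and repeat:

1. Form the matrices
$$B_1=\widehat{\mathbb E}[w\omega\,X(z)\otimes G(s')]-\kappa\,\widehat{\mathbb E}^\times[w\omega\,X(z)\otimes G(s')],$$
$$B_2=\widehat{\mathbb E}[w(1-\omega)X(z)]-4\xi\,\widehat{\mathbb E}[wX(z)].$$
2. Find unit vectors $c,b$ such that $c^\top B_1c$ and $b^\top B_2b$ are within $\tau$ of the respective largest eigenvalues.
3. If $c^\top B_1c\ge\tau$, set $f(z,s')=c^\top(X(z)\otimes G(s'))c$ and $\omega\leftarrow\omega(1-f)$.
4. Otherwise, if $b^\top B_2b\ge\tau$, set $f(z)=b^\top X(z)b$ and $w\leftarrow w(1-f)$.
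5. Otherwise, return $w$.

---

Line 3 lowers $\widehat{\mathbb E}\omega$ by at least $\tau$, and line 4 lowers $\widehat{\mathbb E}w$ by at least $\tau$. Each is therefore executed at most $1/\tau$ times. In particular, the output is a weight and can be evaluated at new pairs.

Spectral filtering comes from robust mean estimation [17], and a version with polynomial tests is used for distribution shift in [18]. The comparison of real and shuffled transitions is used in [19] to decode block MDPs. We couple two filters to obtain parts (ii) and (iii) below.

**Theorem 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for every step $h$, every $N\in\{n,2n,\dots,Kn\}$, every weight $w'$, and every $\|\theta'\|\le2\sqrt d$. Put $V=V_{w',\theta'}$, $G=G_{w'}$, $\theta=\mathrm{FIT}_h(V)$ and $w=\mathrm{FILTER}_h(G)$.*

*(i) The regression error satisfies $\widehat{\mathbb E}\langle\theta-\theta_h^\star[V],\phi\rangle^{2q}\le(11\xi)^{2q}$.*

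*(ii) Few pairs are flagged: $\widehat{\mathbb E}[1-w]\le\xi/(2K)$.*

*(iii) Let $p(s)=\langle\Gamma,G(s)\rangle$, where $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\Lambda$, and let $u=u_h^\star[\min\{1,p\}]$. If $\widehat{\mathbb E}\,p(s')\le\xi/\kappa$, then*
$$\widehat{\mathbb E}\big[w\langle u,\phi\rangle^{2q}\big]\le(8\xi)^{2q}.$$

The event $\mathcal E$ is defined in Lemma 2, and the theorem is proved in the Appendix.

**Remark 1.** By (i), the states with large regression error are rare in the data, and a polynomial witnesses their rarity. By (iii), the unflagged pairs that are likely to lead to those states are rare in the same sense. The bound $8\xi$ is the same at every step, so the argument can be repeated back to $s_1$ without compounding. This is what replaces pointwise confidence intervals.

## IV. The Proposed Algorithm

Contrastively Filtered Linear $Q$-Learning (CF-Lin-Q) changes its value estimates only between batches, as in [1]. It keeps all past episodes.

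---

**Algorithm 2: CF-Lin-Q**

**Input:** $\phi,\sigma,\xi,q,\delta$.

1. In epoch $0$, play $n$ episodes with uniformly random actions.
2. For epochs $k=1,\dots,K$:
   - Set $w_{H+1}\equiv1$ and $\theta_{H+1}=0$.
   - For $h=H,\dots,1$, use all $kn$ past episodes to compute
   $$\theta_h=\mathrm{FIT}_h(V_{w_{h+1},\theta_{h+1}}),\qquad w_h=\mathrm{FILTER}_h(G_{w_{h+1}}).$$
   - Let $\pi_k$ be greedy with respect to $Q_{w_h,\theta_h}$ at each step $h$.
   - Play $\pi_k$ for $n$ episodes, independently replacing each action by a uniform one with probability $\xi$.
3. Return the policy $\hat\pi$ that draws $k$ uniformly from $\{1,\dots,K\}$ and follows $\pi_k$ for the whole episode.

---

• **Optimism on flagged pairs.** By (5), a fully flagged pair receives the largest possible value, as in R-max [20]. An unflagged pair receives no bonus. The estimate may fall well below $Q_h^*$ at some unflagged pairs, and the analysis shows that it is still nearly optimistic at $s_1$.

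• **Random actions.** Each action has conditional probability at least $\xi/A$. Thus a moment bound for the observed actions gives a moment bound for all actions at the observed states.

## V. Main Result and Discussion

In this section, returns are measured in the original reward units.

**Theorem 2.** *Suppose Assumption 1 and (2) hold. For every integer $q\ge1$, Algorithm 2 uses*
$$\mathrm{poly}\big(A,H,\log(1/\delta)\big)\cdot(d/\xi)^{O(q)}$$
*episodes and arithmetic operations. With probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\le168\Big(\frac{2dA}{\xi}\Big)^{6/q}\sigma H^2\xi.\tag{7}$$

**Discussion of Theorem 2.**

• **Polynomial time.** For any fixed $c\in(0,1)$, the choice $q=\lceil6/c\rceil$ gives a polynomial-time algorithm with error $O((dA)^c\sigma H^2\xi^{1-c})$. For fixed $A$ and $H$, earlier efficient guarantees need $\xi=O(d^{-1/2})$. Theorem 2 allows any inverse power, such as $\xi=d^{-0.01}$.

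• **Dimension-free error.** Take $q=\lceil6\log_2(2dA/\xi)\rceil$ and equality in (2). The running time is quasi-polynomial, and
$$J^*-J(\hat\pi)\le336\,\sigma\big(H\sqrt{\varepsilon_{\mathcal R}}+H^2\varepsilon_{\mathcal Y}+H^2\zeta\big).$$
For $\zeta=0$, this is the tabular bias (1).

• **Optimality of the corruption terms.** Both terms are necessary in MDPs of constant size, by two-point arguments of the kind used in [2].

For rewards, let one action pay $\sigma/\sqrt{\varepsilon_{\mathcal R}}$ with probability $\varepsilon_{\mathcal R}$ and zero otherwise, and let the other always pay zero. The adversary can make the two look identical. This forces a loss of $\Omega(\sigma H\sqrt{\varepsilon_{\mathcal R}})$.

For transitions, let the first action choose between two states that pay $\sigma$ per step. One is absorbing, and the other leaks to an absorbing state with zero reward, with probability $\varepsilon_{\mathcal Y}$ per step. The adversary can make both leak. This forces a loss of $\Omega(\sigma H^2\varepsilon_{\mathcal Y})$ when $H\ge3$ and $\varepsilon_{\mathcal Y}\le1/H$.

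• **Limitations.** The exponent in the sample bound is large, and we do not recover the $T^{-1/2}$ statistical rate that [1] obtains from $T$ samples. Some dependence on $A$ in (7) or in the sample bound is unavoidable by [6], [7].

## VI. Main Convergence Analysis

We first show that all transition laws lie almost entirely below one function of polynomial total mass (Lemma 1), and we define the event $\mathcal E$ (Lemma 2). These two lemmas are all that the proof of Theorem 1 needs. We then show that $\pi_k$ is nearly optimal unless it reaches flagged pairs (Lemmas 3 and 4), and that on average it seldom does so (Lemma 5).

**Lemma 1 (Envelope).** *For each $h$ there is $m_h:\mathcal S\to[0,\infty)$ with $\sum_sm_h(s)\le2d/\xi$ such that every conditional law $\tilde P$ of the observed next state at step $h$ satisfies*
$$\sum_s\big(\tilde P(s)-m_h(s)\big)_+\le3\xi.$$

This is an approximate form of pushforward coverability [22].

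*Proof.* Given pairs $z_1,\dots,z_j$, let $m(s)=\max_iP_h(s\mid z_i)$. Partition $\mathcal S$ into sets $S_i$ according to a maximizing index. For independent uniform signs $\epsilon_i$, let $g=\sum_i\epsilon_i\mathbf 1_{S_i}$. By (4),
$$\sum_sm(s)=\sum_iP_h(S_i\mid z_i)=\mathbb E\sum_i\epsilon_iP_hg(z_i)\le j\xi+\sqrt d\;\mathbb E\Big\|\sum_i\epsilon_i\phi(z_i)\Big\|\le j\xi+\sqrt{dj}.$$

Start with no pairs and $m=0$. While some $z$ has $\sum_s(P_h(s\mid z)-m(s))_+>2\xi$, add it to the list. After $j$ additions the mass of $m$ exceeds $2j\xi$, so the display gives $j\le d/\xi^2$. The process therefore stops with mass at most $2d/\xi$. By (3), passing from $P_h$ to $\tilde P$ adds at most $\varepsilon_{\mathcal Y}\le\xi$ to the excess. ∎

The adversary is adaptive, so episodes are not independent, and the functions built by the algorithm depend on all of them. We use a uniform martingale bound. Let $\mathcal F$ consist of the following functions of a transition $(z,\bar r,s')$:

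- $w(z)\,b^\top X(z)b$, multiplied by $1$, by $1-\omega(z,s')$, or by $\min\{1,\langle\Gamma,G_{w'}(s')\rangle\}$;
- $(\bar r+V_{w',\theta'}(s'))\,\langle e,\phi(z)^{\otimes(2q-1)}\rangle$;
- $w(z)$;
- $\omega(z_0,s')$, for a fixed pair $z_0$.

Here $w,w'$ are weights, and $\omega$ is a product of at most $1/\tau$ factors $1-c^\top(X\otimes G_{w'})c$. The vectors $b,c,e$ have norm at most one, $\|\theta'\|\le2\sqrt d$, and $\Gamma\succeq0$ has trace at most $\Lambda$.

For $F\in\mathcal F$, integrate $F$ against the conditional law of the step-$h$ transition in each episode, and average over the first $N$ episodes. We denote the result by $\overline{\mathbb E}_1F$, $\overline{\mathbb E}_2F$ or $\overline{\mathbb E}_3F$, according to whether we condition on the history up to the start of the episode, up to $s_h$, or up to $z_h=(s_h,a_h)$.

**Lemma 2 (Concentration).** *Let $\mathcal E$ be the event that $|\widehat{\mathbb E}F-\overline{\mathbb E}_iF|\le\iota$ for all $F\in\mathcal F$, $i\le3$, $h\le H$ and $N\in\{n,2n,\dots,Kn\}$. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

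*Proof.* Every $F\in\mathcal F$ satisfies $|F|\le2/\xi$. For fixed $F,i,h,N$, the difference is an average of $N$ martingale differences. By the Azuma–Hoeffding inequality, its magnitude exceeds $\iota/2$ with probability at most $2\exp(-N\xi^2\iota^2/32)$.

Each function is specified by $O(d^{2q}/\tau)$ real parameters, counting $\phi(z_0)$, each of magnitude at most $\Lambda$. It is built from bounded Lipschitz terms by products of $O(1/\tau)$ factors, averages, maxima and clipping. Hence it is $\iota^{-O(1)}$-Lipschitz in its parameters, uniformly over transitions. So $\mathcal F$ has a sup-norm $\iota/4$-net of log-size $O(d^{2q}\tau^{-1}\log(1/\iota))$. A union bound and the choice of $n$ complete the proof. ∎

We work on $\mathcal E$ from now on. Fix an epoch $k$, and write $Q_h=Q_{w_h,\theta_h}$ and $V_h=V_{w_h,\theta_h}$. Let
$$M=14\,(\kappa A/\xi^2)^{1/2q}.$$
For the analysis only, set $p_{H+1}=g_{H+1}=0$, and for $h=H,\dots,1$ define
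$$v_h=\theta_h-\theta_h^\star[V_{h+1}],\qquad u_h=u_h^\star[g_{h+1}],$$
$$p_h(s)=\sum_aw_h(s,a)\,\frac{\langle v_h,\phi(s,a)\rangle^{2q}+\langle u_h,\phi(s,a)\rangle^{2q}}{(M\xi)^{2q}},\qquad g_h=\min\{1,p_h\}.$$
Thus $g_h$ marks the states where an unflagged action has a large regression error or is likely to lead to a marked state.

**Lemma 3 (Marked states are rare).** *For every $h\le H+1$, we have $\widehat{\mathbb E}\,p_h(s_h)\le\xi/\kappa$. In particular, $g_1(s_1)\le\xi$.*

*Proof.* For $h\le H$ we have $p_h=\langle\Gamma_h,G_{w_h}\rangle$, where
$$\Gamma_h=A(M\xi)^{-2q}\big[v_h^{\otimes q}(v_h^{\otimes q})^\top+u_h^{\otimes q}(u_h^{\otimes q})^\top\big].$$
Since $\|v_h\|,\|u_h\|\le W$ and $M^{2q}\ge2A$, its trace is at most $\Lambda$. Set $\Gamma_{H+1}=0$.

The claim is trivial at $H+1$. Suppose it holds at $h+1$. Parts (i) and (iii) of Theorem 1 give
$$\widehat{\mathbb E}[w_h\langle v_h,\phi\rangle^{2q}]\le(11\xi)^{2q},\qquad \widehat{\mathbb E}[w_h\langle u_h,\phi\rangle^{2q}]\le(8\xi)^{2q}.$$
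Replacing $\widehat{\mathbb E}$ by $\overline{\mathbb E}_2$ adds at most $\iota W^{2q}\le\xi^{2q}$ to each bound. Every action has conditional probability at least $\xi/A$, so
$$\widehat{\mathbb E}\,p_h(s_h)\le\frac A\xi\cdot\frac{11^{2q}+8^{2q}+2}{M^{2q}}\le\frac A\xi\Big(\frac{14}M\Big)^{2q}=\frac\xi\kappa.$$
The last assertion follows because every episode starts at $s_1$. ∎

Let $\ell_k=\mathbb E_{\pi_k}\big[1-\prod_{h=1}^Hw_h(z_h)\big]$, computed in the clean MDP. This measures how often $\pi_k$ reaches flagged pairs.

**Lemma 4 (Approximate optimism).** $J^*-J(\pi_k)\le10HM\xi+4\xi+2\ell_k$.

*Proof.* For every pair $z=(s,a)$,
$$w_h(z)\min\big\{1,\ |\langle v_h,\phi(z)\rangle|+|\langle u_h,\phi(z)\rangle|\big\}\le2M\xi+g_h(s).\tag{8}$$
This is clear if both inner products have magnitude at most $M\xi$. Otherwise $p_h(s)\ge w_h(z)$, and hence $g_h(s)\ge w_h(z)$.

Write $\pi=\pi_k$ and $c_h=5M\xi(H+1-h)$. Let $L_{H+1}=0$, and let
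$$L_h(s)=1-w_h(z)+w_h(z)P_hL_{h+1}(z),$$
where $z$ is the pair that $\pi$ chooses at $s$. Then $L_1(s_1)=\ell_k$. We prove by backward induction that
$$V_h^*-V_h\le c_h+2g_h,\qquad V_h-V_h^\pi\le c_h+2g_h+2L_h.\tag{9}$$
Both hold at $H+1$. Suppose they hold at $h+1$, and abbreviate $x=|\langle v_h,\phi\rangle|+|\langle u_h,\phi\rangle|$. By (4), $P_hg_{h+1}\le|\langle u_h,\phi\rangle|+\xi$. Using (4) again, at every pair,
$$Q_h^*-\langle\theta_h,\phi\rangle\le P_h(V^*_{h+1}-V_{h+1})+2\xi+|\langle v_h,\phi\rangle|\le c_{h+1}+4\xi+2x,$$
and in the same way
$$\langle\theta_h,\phi\rangle-Q_h^\pi\le c_{h+1}+4\xi+2x+2P_hL_{h+1}.$$

The right sides are nonnegative, and $Q_h^*,Q_h^\pi\in[-1,1]$. Both inequalities therefore remain true when $\langle\theta_h,\phi\rangle$ is clipped to $[-1,1]$. After clipping, the left sides are at most $2$, so $x$ may be replaced by $\min\{1,x\}$.

Multiply by $w_h$, and use $Q_h^*-1\le0$ and $1-Q_h^\pi\le2$ for the flagged part of (5). By (8),
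$$Q_h^*-Q_h\le c_{h+1}+4\xi+4M\xi+2g_h,$$
$$Q_h-Q_h^\pi\le c_{h+1}+4\xi+4M\xi+2g_h+2(1-w_h)+2w_hP_hL_{h+1}.$$
Evaluate the first at an optimal action and the second at the action of $\pi$. Since $M\ge14$, this proves (9). Finally, add the two bounds in (9) at $s_1$ and apply Lemma 3. ∎

The next proof adapts the coverability potential argument of [21].

**Lemma 5 (Flagged pairs are seldom reached).** $\frac1K\sum_{k=1}^K\ell_k\le7H\xi$.

*Proof.* Let $f_h^k=1-w_h$, for the weight computed in epoch $k$. For each episode, take the conditional law of $z_h$ given all earlier episodes. Let $\rho_h^k$ be the average of these laws over epoch $k$.

In this epoch, each action and each transition is conditionally within total variation $\xi$ of its counterpart under $\pi_k$ in the clean MDP. The laws of the state-action trajectories are thus within $2H\xi$. Since $1-\prod_hw_h\le\sum_hf_h^k$,
$$\ell_k\le2H\xi+\sum_{h=1}^H\rho_h^k(f_h^k).\tag{10}$$

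Fix $h$ and drop it from the notation. Put $m(s,a)=m_{h-1}(s)$, with $m_0=\mathbf 1_{\{s_1\}}$. Then $\sum_zm(z)\le2Ad/\xi$. Let $\nu^k=\min\{\rho^k,m\}$. For $h\ge2$, the state marginal of $\rho^k$ is a mixture of laws covered by Lemma 1. For $h=1$ it equals $m_0$. In both cases, convexity gives
$$\sum_z(\rho^k-\nu^k)(z)\le\sum_s\big(\rho^k(s)-m_{h-1}(s)\big)_+\le3\xi.$$

Let $U^k=\sum_{i=0}^{k-1}\nu^i$. Since $\nu^k\le m$, we have pointwise
$$\nu^kf^k\le\nu^k\mathbf 1\{U^k<m\}+U^kf^k,\qquad \sum_k\nu^k\mathbf 1\{U^k<m\}\le2m.$$
Lemma 2 and Theorem 1(ii), with $N=kn$, give
$$\sum_zU^k(z)f^k(z)\le k\,\overline{\mathbb E}_1f^k\le K\Big(\frac\xi{2K}+\iota\Big)\le\xi.$$
Therefore
$$\frac1K\sum_{k=1}^K\rho^k(f^k)\le3\xi+\frac{4Ad}{\xi K}+\xi\le5\xi.$$
Sum over $h$ and apply (10). ∎

**Proof of Theorem 2.** Lemmas 4 and 5 give, in normalized units,
$$J^*-J(\hat\pi)\le10HM\xi+4\xi+14H\xi\le12HM\xi.$$
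Since $K\le5Ad/\xi^2$, we have
$$\kappa A/\xi^2\le900A^3d^4/\xi^{12}\le(2dA/\xi)^{12}.$$
Hence $M\le14(2dA/\xi)^{6/q}$. Multiplying by $\sigma H$ gives (7).

The algorithm plays $(K+1)n$ episodes and calls each subroutine $KH$ times. FIT solves a convex program over a ball and a box to accuracy $\tau$. FILTER solves $O(1/\tau)$ approximate eigenvalue problems of dimension at most $d^{2q}$. The total work is polynomial in $n,K,H,d^q$ and $1/\tau$, which gives the stated bound. ∎

## VII. Conclusion

The tabular corruption bias can be attained in approximately linear MDPs, with no coverage assumption, in quasi-polynomial time. Polynomial time suffices to come within any fixed small power of it. The main step is an exploration rule that controls which errors a policy can reach without having to locate them.

We do not know whether polynomial time suffices for a fully dimension-free bound when the number of actions is constant. Our analysis also does not cover an adversary that falsifies a state reading while the system continues from the hidden true state, since the regression inputs are then corrupted too.

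## Appendix

### A. Proof of Theorem 1

We work on the event $\mathcal E$ of Lemma 2. Let $\tilde P_t$ be the conditional law of $s_t'$ given the history up to $z_t$.

**Part (i).** Write $\theta^\star=\theta_h^\star[V]$. Let $y_t$ be the integral of $\bar r+V(s')$ under the conditional law of transition $t$ given the history up to $z_t$. Put $\beta_t^\star=y_t-\langle\theta^\star,\phi(z_t)\rangle$. By (3) and (4),
$$|\beta_t^\star|\le3\xi+2\varepsilon_{\mathcal Y}+2\zeta\le5\xi.$$
So $(\theta^\star,\beta^\star)$ is feasible for (6), and on $\mathcal E$ its objective is at most $\iota\le\tau$. The computed solution $(\theta,\beta)$ therefore has objective at most $2\tau$. With $v=\theta-\theta^\star$, subtraction gives
$$\big\|\widehat{\mathbb E}\big[(\langle v,\phi\rangle+\beta_t-\beta_t^\star)\,\phi^{\otimes(2q-1)}\big]\big\|\le3\tau.$$
Take the inner product with $v^{\otimes(2q-1)}$, and let $x=(\widehat{\mathbb E}\langle v,\phi\rangle^{2q})^{1/2q}$. Hölder's inequality yields
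$$x^{2q}\le10\xi x^{2q-1}+3\tau W^{2q-1}\le10\xi x^{2q-1}+\xi^{2q}.$$
Hence $x\le11\xi$.

**Part (ii).** Let $\lambda=\frac1N\sum_t\tilde P_t$ and $\mathcal B=\{s:m_h(s)>\sqrt\kappa\,\lambda(s)\}$. Lemma 1 gives $\lambda(\mathcal B)\le2d/(\xi\sqrt\kappa)$. It also gives, for every $t$ and every $g:\mathcal S\to[0,1]$,
$$\tilde P_t(g)\le\tilde P_t(\mathcal B)+3\xi+\sqrt\kappa\,\lambda(g).\tag{11}$$

Consider one execution of line 4, with the current $w,\omega$ and the chosen $f$. Apply (11) to $g=1-\omega(z_t,\cdot)$, multiply by $w(z_t)f(z_t)$, and average over $t$. Use $\mathcal E$ for $wf(1-\omega)$ on the left and for each $\omega(z_t,\cdot)$ on the right. This gives
$$\widehat{\mathbb E}[wf(1-\omega)]\le\widehat{\mathbb E}[wf\,\tilde P_t(\mathcal B)]+3\xi\,\widehat{\mathbb E}[wf]+\sqrt\kappa\,\widehat{\mathbb E}^\times[wf(1-\omega)]+(1+\sqrt\kappa)\iota.$$
The condition in line 4 says that the left side is at least $4\xi\,\widehat{\mathbb E}[wf]+\tau$. Since $(1+\sqrt\kappa)\iota\le\tau$,
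$$\xi\,\widehat{\mathbb E}[wf]\le\widehat{\mathbb E}[wf\,\tilde P_t(\mathcal B)]+\sqrt\kappa\,\widehat{\mathbb E}^\times[wf(1-\omega)].\tag{12}$$

We sum (12) over all executions of line 4. The decrements $wf$ add up to $1-w_{\rm final}\le1$. So the left sides sum to $\xi\,\widehat{\mathbb E}[1-w_{\rm final}]$, and the first terms on the right sum to at most $\lambda(\mathcal B)$.

For the last terms, track $\Phi=\widehat{\mathbb E}^\times[w(1-\omega)]$, which starts at zero and stays nonnegative. Line 4 lowers $\Phi$ by exactly $\widehat{\mathbb E}^\times[wf(1-\omega)]$. Line 3 raises it by $\widehat{\mathbb E}^\times[w\omega f]$, which is at most $\widehat{\mathbb E}[\omega f]/\kappa$ by the condition in that line. The decrements $\omega f$ add up to at most one, so the total increase of $\Phi$ is at most $1/\kappa$. The total decrease is therefore at most $1/\kappa$ as well. We conclude that
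$$\widehat{\mathbb E}[1-w_{\rm final}]\le\frac1\xi\Big(\frac{2d}{\xi\sqrt\kappa}+\frac1{\sqrt\kappa}\Big)\le\frac{3d}{\xi^2\sqrt\kappa}=\frac\xi{2K}.$$

**Part (iii).** At termination, $B_1\preceq2\tau I$ and $B_2\preceq2\tau I$. Let $g=\min\{1,p\}$, $F(z)=\langle u,\phi(z)\rangle^{2q}$ and $Y=u^{\otimes q}(u^{\otimes q})^\top$. Then $F=\langle Y,X\rangle$ and $\operatorname{tr}Y\le W^{2q}$.

Take the inner product of $B_1$ with $Y\otimes\Gamma$. Since $\omega\le1$ and shuffled averages factorize,
$$\widehat{\mathbb E}[w\omega Fp]\le\kappa\,\widehat{\mathbb E}[wF]\;\widehat{\mathbb E}p+2\tau W^{2q}\Lambda\le\xi\,\widehat{\mathbb E}[wF]+2\tau W^{2q}\Lambda.$$
The inner product of $B_2$ with $Y$ gives
$$\widehat{\mathbb E}[w(1-\omega)F]\le4\xi\,\widehat{\mathbb E}[wF]+2\tau W^{2q}.$$
Because $g\le\omega p+(1-\omega)$, adding these bounds yields
$$\widehat{\mathbb E}[wFg]\le5\xi\,\widehat{\mathbb E}[wF]+2\tau W^{2q}(1+\Lambda).\tag{13}$$

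For a lower bound, note that $\tilde P_t(g)$ is nonnegative. By (3) and (4), it is within $2\xi$ of $\langle u,\phi(z_t)\rangle$. Thus $\tilde P_t(g)\ge|\langle u,\phi(z_t)\rangle|-2\xi$, and on $\mathcal E$,
$$\widehat{\mathbb E}[wFg]\ge\widehat{\mathbb E}\big[w|\langle u,\phi\rangle|^{2q+1}\big]-2\xi\,\widehat{\mathbb E}[wF]-\tau W^{2q}.\tag{14}$$

Let $x=\big(\widehat{\mathbb E}[w|\langle u,\phi\rangle|^{2q+1}]\big)^{1/(2q+1)}$. Hölder's inequality and $w\le1$ give $\widehat{\mathbb E}[wF]\le x^{2q}$. Combining (13) and (14),
$$x^{2q+1}\le7\xi x^{2q}+5\tau\Lambda W^{2q}=7\xi x^{2q}+\xi^{2q+1}.$$
Hence $x\le8\xi$, and $\widehat{\mathbb E}[wF]\le(8\xi)^{2q}$. ∎

## References

[1] S. Maity and A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.

[2] S. Maity and A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. *ICML*, 2026. arXiv:2509.08933.

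[3] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[4] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

[5] D. Vial, A. Parulekar, S. Shakkottai, and R. Srikant. Improved algorithms for misspecified linear Markov decision processes. *AISTATS*, 2022.

[6] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[7] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[8] P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024. arXiv:2401.12216.

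[9] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*, 2021. arXiv:2010.04157.

[11] A. Agarwal, M. Henaff, S. Kakade, and W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.

[12] D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.

[13] T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. *COLT*, 2021.

[14] C.-Y. Wei, C. Dann, and J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.

[15] X. Zhang, Y. Chen, X. Zhu, and W. Sun. Corruption-robust offline reinforcement learning. *AISTATS*, 2022.

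[16] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

[17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[18] S. Goel, A. Shetty, K. Stavropoulos, and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.

[19] D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

[20] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 2002.

[21] T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[22] P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.
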